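# The Price of Unknown Local Bandwidths in Graph-Guided Banding

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-guided banding models a covariance matrix by giving each variable its own neighborhood in a known graph. The radii of these neighborhoods, called local bandwidths, must be learned from the data. We ask what this costs in operator norm, and we answer the question for every graph. Suppose each neighborhood has at most $s$ variables and each variable lies in at most $t$ neighborhoods. The minimax risk from $n$ Gaussian observations in $\mathbb R^p$ is then, up to absolute constants,
$$\min\Big\{1,\sqrt{\big(s+t\log(eR/t)+\log p\big)/n}\Big\},$$
where $R$ is the graph's largest reverse nearest neighbor count at size $s$. One estimator attains this rate for all $s$ and $t$. Unknown bandwidths are free on lattices but not on binary trees. The main tool is a maximal inequality for sparse Gaussian matrices whose rows are truncated after the entries have been seen.

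For $t=s$, we also give a polynomial-time estimator with error $s^{3/4}/\sqrt n$, up to logarithmic factors. Under the bipartite planted clique conjecture, the exponent $3/4$ cannot be improved, even on trees.

## 1 Introduction

How well a sparse covariance matrix can be estimated in operator norm depends on what is known about its zeros. Suppose that each row has at most $\Delta$ nonzero entries. Two situations have been studied closely.

1. **The pattern is known.** One can zero out the corresponding entries of the sample covariance matrix. The error is of order $\sqrt{\Delta/n}$, up to logarithmic factors (Levina & Vershynin 2012; Chen et al. 2012).
2. **The pattern is arbitrary.** Thresholding has error of order $\Delta\sqrt{\log p/n}$ (Bickel & Levina 2008), which is optimal in a high-dimensional regime (Cai & Zhou 2012).

Bien (2019) introduced a model that lies between the two. The variables are the nodes of a known *seed graph* $G=([p],E)$ with shortest-path distance $d_G$, and $g_{jb}=\{k:1\le d_G(j,k)\le b\}$ denotes a neighborhood of $j$.

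**Definition 1** (Bien 2019). For $B=(B_1,\dots,B_p)$, a symmetric matrix $\Sigma$ is *$B$-banded with respect to $G$* if $\Sigma_{jk}=0$ whenever $d_G(j,k)>\max\{B_j,B_k\}$.

Two numbers describe the size of such a pattern:
$$s(B)=\max_j|g_{jB_j}|,\qquad t(B)=\max_k|\{j:k\in g_{jB_j}\}|.$$
Its maximal degree $\Delta$ lies between $\max\{s(B),t(B)\}$ and $s(B)+t(B)$.

When $B$ is unknown, exponentially many patterns remain possible. Does the error grow like $\sqrt\Delta$ or like $\Delta$, and which feature of $G$ matters? The answer depends on the following quantity.

**Definition 2.** Let $N_j(s)$ be the largest of the sets $g_{j0}\subseteq g_{j1}\subseteq\cdots$ that has at most $s$ elements. The *hubness* of $G$ at size $s$ is
$$R(s)=\max_k|\{j:k\in N_j(s)\}|.$$

The name comes from the nearest neighbor literature (Radovanović et al. 2010). Note that $t(B)\le R(s(B))$.

In Section 2, we show that hubness determines the minimax rate on every seed graph. The rate is never worse than $\sqrt{\Delta\log p/n}$, so any seed graph removes the extra $\sqrt\Delta$ paid for an arbitrary pattern. In Section 3, we show that in polynomial time the worst-case growth is $\Delta^{3/4}$, with the lower bound resting on a planted clique conjecture. We also show that the error of the GGB-local estimator of Bien (2019) can grow linearly in $\Delta$, however it is tuned. Section 4 discusses what is left open.

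We know of no earlier operator-norm theory for Definition 1. Bien (2019) bounds the Frobenius error of GGB-local and raises the general question of how the seed graph affects the difficulty of estimation. Optimal and adaptive operator-norm rates are known on paths and lattices under a decay condition shared by all variables (Cai et al. 2010; Cai & Yuan 2012, 2016; Sun et al. 2026). Yu & Bien (2017) allow row-specific bandwidths for a Cholesky factor on a path.

The closest rate is that of Ma & Wu (2015a). For an $R\times s$ Gaussian mean matrix with $t$ nonzero rows, they obtain squared operator-norm risk of order $s+t\log(eR/t)$. That setting corresponds to a single complete bipartite block, where a union bound over supports suffices. On a general graph the neighborhoods overlap arbitrarily and the logarithm of the number of supports can be of order $p$, so a different argument is needed.

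**Notation:** For a set $T$ of index pairs, $A_T$ equals $A$ on $T$ and is zero elsewhere. We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are absolute. Throughout, $n,p\ge2$, and $Z$ is a matrix of independent $N(0,1)$ entries.

## 2 Estimation with unknown local bandwidths

Given $X_1,\dots,X_n\in\mathbb R^p$, let $S=n^{-1}\sum_iX_iX_i^T$. For $1\le t\le R(s)$, define
$$\kappa(s,t)=s+t\log\frac{eR(s)}t+\log p .$$
This is nondecreasing in both arguments. Write $\kappa(B)=\kappa(s(B),t(B))$, with $\kappa(B)=\log p$ if $s(B)=0$.

Fix an integer $D\ge1$. Let $M$ consist of the diagonal and the *mutual* pairs $jk$, meaning those with $k\in N_j(D)$ and $j\in N_k(D)$. The remaining neighbors of $j$ form the list
$$L_j=\{k\in N_j(D):j\notin N_k(D)\},$$
which we order by increasing distance from $j$, breaking ties arbitrarily. Put $T_B=\{jk:k\in L_j\cap g_{jB_j}\}$.

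Suppose $\Sigma$ is $B$-banded and $s(B)\le D$. If $k\in L_j$, then $j\notin g_{kB_k}$, so $\Sigma_{jk}$ can be nonzero only when $jk\in T_B$. Hence
$$\Sigma=\Sigma_M+\Sigma_{T_B}+(\Sigma_{T_B})^T.\tag{1}$$
The set $M$ is known and has at most $D+1$ entries per row, so only $T_B$ needs to be learned.

Define the seminorm $\Phi_D(A)=\max_{B:\kappa(B)\le D}\|A_{T_B}\|$, and let
$$\hat\Psi_D\in\arg\min\{\Phi_D(S-\Psi):\operatorname{supp}(\Psi)\subseteq T_B\text{ for some }B\text{ with }\kappa(B)\le D\},$$
$$\hat\Sigma_D=S_M+\hat\Psi_D+\hat\Psi_D^T .$$

We choose $D$ by the method of Lepski (1991). The grid consists of the powers of two that are at least $\log p$, ending with the first one, $D_{\max}$, that is also at least $n$. At this last point we set $\hat\Sigma_{D_{\max}}=0$. For a sufficiently large absolute constant $\gamma$, let $\hat D$ be the smallest grid point $D$ such that
$$\|\hat\Sigma_D-\hat\Sigma_{D'}\|\le2\gamma\sqrt{D'/n}\quad\text{for all grid points }D'>D.$$
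The estimator is $\hat\Sigma=\hat\Sigma_{\hat D}$.

### 2.1 Theory

**Assumption 1** (distribution of data). The $X_i$ are independent $N(0,\Sigma^*)$ vectors, and $\|\Sigma^*\|\le1$.

Any known bound on $\|\Sigma^*\|$ reduces to this by rescaling. We assume nothing about $G$ or about the relation between $n$ and $p$.

#### 2.1.1 Operator norm error

The first result does not require exact bandedness. Let
$$\delta(B)=\max_j\sum_{k:\,d_G(j,k)>\max\{B_j,B_k\}}|\Sigma^*_{jk}|.$$

**Theorem 1.** *Under Assumption 1, for every seed graph,*
$$\mathbb E\|\hat\Sigma-\Sigma^*\|\lesssim\min\Big\{1,\ \min_B\Big[\delta(B)+\sqrt{\kappa(B)/n}\Big]\Big\}.$$

*Proof.* See Appendix B. ∎

Let $\Theta(s,t)$ be the set of matrices $0\preceq\Sigma\preceq I_p$ that are $B$-banded for some $B$ with $s(B)\le s$ and $t(B)\le t$. This class is unchanged if $s$ is lowered to the nearest size that some neighborhood has, and if $t$ is replaced by $\min\{t,R(s)\}$.

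**Theorem 2.** *For every seed graph, every $s\ge1$ that is the size of some $g_{jb}$, and every integer $1\le t\le R(s)$,*
$$\inf_{\bar\Sigma}\sup_{\Sigma^*\in\Theta(s,t)}\mathbb E\|\bar\Sigma-\Sigma^*\|\asymp\min\left\{1,\sqrt{\frac{s+t\log(eR(s)/t)+\log p}{n}}\right\},$$
*where the infimum is over all estimators. The rate is attained by $\hat\Sigma$.*

*Proof.* See Appendix C. ∎

#### 2.1.2 A maximal inequality

Theorem 1 requires control of the noise on all admissible patterns at once.

**Theorem 3.** *Let $L_1,\dots,L_p$ be ordered subsets of $[p]$, each of length at most $s\ge1$, with every $k$ belonging to at most $R$ of them. For an integer $1\le t\le R$, let $\mathcal T$ be the family of sets $\bigcup_j\{j\}\times I_j$ in which $I_j$ is a possibly empty initial segment of $L_j$ and every $k$ belongs to at most $t$ of the $I_j$. Then*
$$\mathbb E\max_{T\in\mathcal T}\|Z_T\|\lesssim\sqrt{s+t\log(eR/t)+\log p}.$$

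*Proof.* See Appendix A. ∎

For a single fixed pattern, the bound $\sqrt{s+t+\log p}$ is due to Bandeira & van Handel (2016), who use the moment method. Latała & Strzelecka (2025) give a proof without spectral tools. Both works allow general variance profiles, but neither takes a maximum over patterns.

Our proof describes the singular vectors by a multiscale code. Its greedy covering step is in the spirit of the graph container method (Kleitman & Winston 1982). Treating a bilinear form scale by scale goes back to Kahn and Szemerédi (Friedman et al. 1989).

### 2.2 Discussion & the role of hubs

If $B$ were known, the error would be at most of order $\sqrt{(s+t+\log p)/n}$, by Lemma 1 of Appendix B and the fixed-pattern bound just quoted. Not knowing $B$ replaces $t$ by $t\log(eR(s)/t)$. This is the cost of learning which neighborhoods reach the *single* most popular variable. Three examples show what can happen.

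* *Lattices.* Suppose $|g_{j,2b}|\le K|g_{jb}|$ for all $j$ and $b$, as holds on lattices of fixed dimension. Given $k$, take the farthest $j$ with $k\in N_j(s)$, say at distance $b$. Then $g_{j,2b}$ contains $k$ and every other $j'$ with $k\in N_{j'}(s)$. Thus $R(s)\le Ks$, and for fixed $K$ the rate is $\sqrt{(s+\log p)/n}$.

* *Vertex-transitive graphs.* Here $|g_{jb}|$ does not depend on $j$, so $R(s)\le s$ and the same rate holds. Rapid growth of neighborhoods is therefore not in itself an obstacle to learning the bandwidths.

* *Complete binary trees.* Sorting nodes by their lowest common ancestor with a leaf $j$ gives
$$|g_{jb}|\le\sum_{r=0}^b2^{\min\{r,b-r\}}\le3\cdot2^{b/2}.\tag{2}$$
A node at height $b$ has $2^b$ leaves beneath it, so $R(s)\gtrsim s^2$ if the tree has height at least $2\log_2s$. Conversely, if $d_G(j,k)=b$, then $j$ lies in a complete binary subtree of height $\lfloor b/2\rfloor$, so $k\in N_j(s)$ forces $2^b\lesssim s^2$. At most $3\cdot2^b$ nodes lie within distance $b$ of $k$, so $R(s)\asymp s^2$. For $t\asymp s$ the rate is $\sqrt{(s\log s+\log p)/n}$.

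## 3 Estimation in polynomial time

Computing $\hat\Sigma$ as defined requires an exhaustive search. We now give an estimator that chooses a cutoff for each row separately. It takes $s$ as input, but not $t$.

### 3.1 Computation

Form $M$ and the lists $L_j$ with $D=s$. Put $\ell=\log\max\{p,n\}$ and $\tau=\gamma(\sqrt{s\ell}+\ell)/n$, with $\gamma$ a sufficiently large absolute constant. Let $S'$ and $S''$ be the sample covariance matrices of two disjoint subsamples of size $\lfloor n/2\rfloor$.

**Algorithm 1.**

1. For each $j$ and each nonempty terminal segment $J$ of $L_j$, compute $Q_{jJ}=\sum_{k\in J}S'_{jk}S''_{jk}$.
2. For each $j$, find the shortest $J$ with $Q_{jJ}>\tau$, and keep $L_j$ up to and including the first element of $J$. If there is no such $J$, keep nothing. Call the set of kept pairs $\hat T$.
3. Return $\check\Sigma$, obtained by clipping the eigenvalues of $S_M+S_{\hat T}+(S_{\hat T})^T$ to $[0,1]$.

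### 3.2 Theory

**Theorem 4.** *Under Assumption 1, for every seed graph, all $s,t\ge1$, and all $\Sigma^*\in\Theta(s,t)$,*
$$\mathbb E\|\check\Sigma-\Sigma^*\|\lesssim\sqrt{\frac{s+t\sqrt{s\ell}+t\ell}{n}}.$$

*Proof.* See Appendix D. ∎

For $t=s\ge\ell$, the bound is $s^{3/4}\ell^{1/4}/\sqrt n$. To show that this exponent is necessary, we use a case of Conjecture 2.3 of Brennan & Bresler (2020). As is customary, algorithms may use real arithmetic and draw Gaussian variables.

**Assumption 2** (bipartite planted clique). Fix any $\eta\in(0,1/2)$. No randomized polynomial-time test distinguishes the following two distributions with total error tending to zero:

* an $m^2\times m$ matrix of independent fair bits;
* the same matrix with an all-ones block planted on $\lfloor m^{1-\eta}\rfloor$ uniformly random rows and $\lfloor m^{1/2-\eta}\rfloor$ uniformly random columns.

**Theorem 5.** *There are explicit trees $G_m$ with $p\asymp m^2$ nodes such that, for $s=10m$ and $n=m^3$, the minimax risk over $\Theta(s,s)$ is $O(\sqrt{s\log s/n})$. Under Assumption 2, for every $\epsilon>0$, no randomized polynomial-time estimator has worst-case risk $O(s^{3/4-\epsilon}/\sqrt n)$ over these classes.*

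*Proof.* See Appendix E. ∎

Finally, let $\tilde\Sigma_\lambda$ be the GGB-local estimator in the form analyzed by Bien (2019). It leaves the diagonal of $S$ alone and applies to the rest the proximal operator of a latent overlapping group lasso penalty. The groups are $(\{j\}\times g_{jb})\cup(g_{jb}\times\{j\})$, the weights are $|g_{jb}|^{1/2}$, and there is no eigenvalue constraint.

**Proposition 1.** *Let $G$ be a path, with $s\ge C$, $p\ge s^2$ and $n\ge Cp^2$. For some $\Sigma^*\in\Theta(s,s)$, with probability at least $1/2$,*
$$\inf_{\lambda\ge0}\|\tilde\Sigma_\lambda-\Sigma^*\|\gtrsim s/\sqrt n.$$

*Proof.* See Appendix F. ∎

For $p=s^2$, this exceeds the minimax risk by a factor of order $\sqrt s$.

## 4 Discussion

In operator norm, the difficulty of graph-guided banding with local bandwidths depends on the seed graph only through its hubness. Up to logarithms, the worst-case error grows like $\Delta^{1/2}$ with unlimited computation. It grows like $\Delta^{3/4}$ in polynomial time, given Assumption 2, and like $\Delta$ with no seed graph.

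Two questions remain. Theorem 5 concerns particular trees and a large sample size, and we have not determined the best polynomial-time rate graph by graph. Also, the passage from $S-\Sigma^*$ to independent noise uses Gaussianity, so our results do not cover the weaker marginal tail conditions of Bien (2019).

## Appendix A. Proof of Theorem 3 (maximal inequality)

Put $D=s+t\log(eR/t)+\log p$, so that $D\ge s+t$. Let $H$ be the bipartite graph joining row $j$ to column $k$ when $k\in L_j$, and view each $T\in\mathcal T$ as a subgraph of $H$. For $a=0,1,2,\dots$, set
$$\theta_a=2^{-a},\qquad \eta_a=\sqrt{\theta_a/(48D)}.$$

Fix a realization of $Z$ and a set $T\in\mathcal T$ with $Z_T\ne0$. Let $u,v$ be unit vectors with $u^TZ_Tv=\|Z_T\|$. Regard $x=(u,v)$ as one vector on the vertices of $H$. It satisfies $\|x\|^2=2$ and vanishes at vertices isolated in $T$.

**Step 1: Revealing the vertices.** Vertices are revealed in stages. A vertex $z$ revealed at stage $a=a(z)$ receives the integer label $m_z$ obtained by rounding $x_z/\eta_a$ toward zero, and the value $y_z=\eta_am_z$. Thus $|y_z|\le|x_z|$. Stage $a$ has two parts.

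(i) While some vertex has unrevealed $T$-neighbors $w$ with $\sum x_w^2\ge\theta_a$, reveal all its unrevealed $T$-neighbors. Call this set a *batch*.

(ii) Simultaneously reveal every unrevealed $z$ for which $\sum y_w^2\ge\theta_a$, where the sum is over the $T$-neighbors of $z$ revealed so far.

Set $y_z=0$ if $z$ is never revealed. Let $n_a$ be the number of batches at stage $a$. Batches are disjoint, so
$$\sum_a\theta_an_a\le2.\tag{3}$$

Let $h_z$ be the sum of $x_w^2$ over the $T$-neighbors of $z$. The $h_z$ sum to at most $t$ over the rows and at most $s$ over the columns. A vertex revealed in part (ii) has $\theta_{a(z)}\le h_z$, and each batch has at most $D$ vertices. Therefore
$$\sum_{z\text{ revealed}}\theta_{a(z)}\le3D,\qquad\sum_{\text{rows }j\text{ revealed in (ii)}}\theta_{a(j)}\le t.\tag{4}$$

Every $z$ with $x_z\neq0$ has a $T$-neighbor, so it has been revealed once $\theta_a\le x_z^2$. By (4), $\|x-y\|^2\le3D/(48D)=1/16$. The row and column parts of $y$ each have norm at most one, so
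$$\sum_{jk\in T}y_jy_kZ_{jk}\ge\tfrac12\|Z_T\|.\tag{5}$$

We also claim that every revealed $z$ satisfies
$$\sum_{w\sim_Tz}y_w^2\le4\theta_{a(z)}.\tag{6}$$
This is clear if $a(z)=0$. Otherwise, consider the end of part (i) of stage $a(z)-1$. The neighbors still unrevealed contribute less than $\theta_{a(z)-1}$, because part (i) stopped. The revealed neighbors contribute less than $\theta_{a(z)-1}$, because part (ii) did not reveal $z$. This proves (6).

**Step 2: The cost of describing the stages.** The *record* of a stage consists of its ordered batches, the set revealed in (ii), and the new labels. We construct a random sequence of records whose law depends on neither $Z$ nor $T$.

Let $\mathcal F$ contain every set of columns with a common $H$-neighbor, and every set of at most $t$ rows with a common $H$-neighbor. Each batch belongs to $\mathcal F$, and
$$|\mathcal F|\le p2^s+p(eR/t)^t\le e^D.$$
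Given the earlier records, generate stage $a$ as follows.

* Draw the number of batches, taking the value $i\ge0$ with probability $2^{-i-1}$. Draw each batch uniformly from $\mathcal F$.
* Label each newly revealed vertex independently, using $m\in\mathbb Z$ with probability $2^{-|m|}/3$.
* Call an unrevealed vertex a *candidate* if its revealed $H$-neighbors have $\sum y_w^2\ge\theta_a$. Independently reveal each candidate column with probability $1/2$ and each candidate row with probability $t/(2R)$. Label them as before.

Let $\pi_a$ be the law of the records of stages $0,\dots,a$. It is a probability distribution on a countable set.

Now consider the actual records from Step 1. Since $T\subseteq H$, every vertex revealed in (ii) is a candidate. Let $e^{-c_a}$ be the conditional probability of generating the actual record of stage $a$, given the earlier actual records. Write $q_a$ and $q_a'$ for the numbers of candidate columns and rows, and $r_a$ for the number of rows revealed in (ii). Then
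$$c_a\le(n_a+1)+n_aD+\sum_{z:a(z)=a}(2+m_z^2)+q_a+\frac tRq_a'+r_a\log\frac{2R}t .$$

A vertex $z$ can be a candidate only at stages with $\theta_a\le\sum_{w\sim_Hz}x_w^2$. Summing a geometric series and using the degree bounds of $H$ gives
$$\sum_a\theta_aq_a\le2s,\qquad\sum_a\theta_aq'_a\le2R.$$
Moreover, $\sum_z\theta_{a(z)}m_z^2=48D\|y\|^2\le96D$. Together with (3) and (4), these bounds yield
$$\sum_a\theta_ac_a\le4+2D+6D+96D+2s+2t+t\log(2R/t)\lesssim D.\tag{7}$$

**Step 3: A bound for all records.** A sequence $\omega$ of records of stages $0,\dots,a$ determines the set $K_a$ of vertices revealed so far, the earlier set $K_{a-1}$ (with $K_{-1}=\emptyset$), and the values $y$ on $K_a$. Let $E_a$ be the set of edges of $H$ with both ends in $K_a$ but not both in $K_{a-1}$. With $\beta_a=\sqrt D/\theta_a$, define
$$W_a(\omega)=\sum_{\text{rows }j\in K_a}\ \max_{I}\sum_{k\in I:\,jk\in E_a}\Big(\beta_ay_jy_kZ_{jk}-\tfrac12\beta_a^2y_j^2y_k^2\Big),$$
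where $I$ ranges over the initial segments of $L_j$, including the empty one.

For fixed $\omega$, the exponential of the inner sum is a mean-one martingale along $L_j$. By the maximal inequality for nonnegative martingales, each maximum exceeds $r>0$ with probability at most $e^{-r}$. The rows are independent, so $\mathbb Ee^{W_a(\omega)/2}\le2^{|K_a|}$. Hence
$$\Xi_a=\sum_\omega\pi_a(\omega)\,2^{-|K_a(\omega)|}e^{W_a(\omega)/2}$$
satisfies $\mathbb E\Xi_a\le1$. Note that $\Xi_a$ does not depend on $T$.

Keep only the term of the actual records, and use $\log\Xi_a\le\Xi_a$. For those records,
$$W_a\le2\Big(\Xi_a+|K_a|+\sum_{i\le a}c_i\Big).\tag{8}$$

**Step 4: Summing over stages.** Let $\mu_a=\sum_{z:a(z)=a}y_z^2$, so that $\sum_a\mu_a\le2$. Every edge of $E_a$ has an end revealed at stage $a$, so (6) gives $\sum_{jk\in T\cap E_a}y_j^2y_k^2\le4\theta_a\mu_a$. Choosing the segments of $T$ in the definition of $W_a$, we obtain
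$$\sum_{jk\in T\cap E_a}y_jy_kZ_{jk}\le2\sqrt D\,\mu_a+\frac{\theta_a}{\sqrt D}W_a.$$

The sets $E_a$ partition the edges between revealed vertices. By (4) and (7),
$$\sum_a\theta_a|K_a|\le6D,\qquad\sum_a\theta_a\sum_{i\le a}c_i=2\sum_i\theta_ic_i\lesssim D.$$
Summing over $a$ and using (5) and (8) therefore gives
$$\|Z_T\|\le C\sqrt D+\frac4{\sqrt D}\sum_a\theta_a\Xi_a .$$
The right side does not depend on $T$, and its expectation is $O(\sqrt D)$. ∎

## Appendix B. Proof of Theorem 1 (operator norm error)

We first pass from sample covariances to independent noise. The opening step is Gaussian decoupling, as used by Levina & Vershynin (2012).

**Lemma 1.** *Let $\Phi$ be a seminorm that depends only on the entries $jk$ with $k\in L_j$, where the $L_j$ are sets of size at most $r$. Under Assumption 1, for $q\ge1$,*
$$\|\Phi(S-\Sigma^*)\|_{L^q}\lesssim\frac1{\sqrt n}\Big(1+\sqrt{\frac{r+\log p+q}n}\Big)\|\Phi(Z)\|_{L^q}.$$

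*Proof.* Let $X$ be the $n\times p$ data matrix and $X'$ an independent copy. The matrices $U=(X+X')/\sqrt2$ and $V=(X-X')/\sqrt2$ are independent copies of $X$, and $X^TX-X'^TX'=U^TV+V^TU$. By Jensen's inequality,
$$\|\Phi(S-\Sigma^*)\|_{L^q}\le\tfrac2n\|\Phi(U^TV)\|_{L^q}.$$

Given $V$, the matrix $U^TV$ is centered Gaussian with covariance $\Sigma^*\otimes V^TV\preceq I_p\otimes V^TV$. Restricted to the listed entries, the latter matrix is block diagonal with blocks $V_j^TV_j$, where $V_j$ consists of the columns of $V$ indexed by $L_j$. So the listed entries have covariance at most $\Gamma^2I$, where $\Gamma=\max_j\|V_j\|$. Adding independent Gaussian noise to reach covariance $\Gamma^2I$ and applying Jensen's inequality gives
$$\mathbb E[\Phi(U^TV)^q\mid V]\le\Gamma^q\,\mathbb E\Phi(Z)^q.$$

Each $\|V_j\|$ is a 1-Lipschitz function of a standard Gaussian matrix and has mean at most $\sqrt n+\sqrt r$. Gaussian concentration gives $\|\Gamma\|_{L^q}\lesssim\sqrt{n+r+\log p+q}$. ∎

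*Proof of Theorem 1.* For a grid point $D<n$, put
$$Y_D=\|(S-\Sigma^*)_M\|+8\Phi_D(S-\Sigma^*).$$
Theorem 3 with $s=t=R=D+1$ gives $\mathbb E\|Z_M\|\lesssim\sqrt D$.

To bound $\Phi_D(Z)$, group the vectors $B$ with $\kappa(B)\le D$ by the value $(s,t)$ of $(s(B),t(B))$. There are at most $p^2$ groups. For each group, Theorem 3 applied to the lists $L_j\cap N_j(s)$ bounds the expected maximum of $\|Z_{T_B}\|$ by $C\sqrt D$. These maxima and $\|Z_M\|$ are 1-Lipschitz in $Z$, and $\log p\le D$. Gaussian concentration and Lemma 1 with $q=D$ thus give $\|Y_D\|_{L^D}\le C_0\sqrt{D/n}$. Consequently,
$$\mathbb P\big(Y_D>eC_0\sqrt{D/n}\big)\le e^{-D}.\tag{9}$$

Fix $B$, write $\delta=\delta(B)$, and let $\Sigma^B$ be the $B$-banded truncation of $\Sigma^*$. Every restriction of $\Sigma^*-\Sigma^B$ to a set of entries has absolute row and column sums at most $\delta$, and hence norm at most $\delta$.

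Suppose $\kappa(B)\le D<n$, and let $\Psi=(\Sigma^B)_{T_B}$. This matrix agrees with $\Sigma^B$ on all listed entries and is feasible in the definition of $\hat\Psi_D$. Therefore
$$\Phi_D(\hat\Psi_D-\Psi)\le2\Phi_D(S-\Psi)\le2\Phi_D(S-\Sigma^*)+2\delta.$$

Say $\hat\Psi_D$ is supported on $T_{B'}$, with $\kappa(B')\le D$. Set $B^1_j=B_j1\{B_j\ge B'_j\}$ and $B^2_j=B'_j1\{B'_j>B_j\}$. Then $\hat\Psi_D-\Psi$ is supported on the disjoint union of $T_{B^1}$ and $T_{B^2}$. By monotonicity, $\kappa(B^1),\kappa(B^2)\le D$, so $\|\hat\Psi_D-\Psi\|\le2\Phi_D(\hat\Psi_D-\Psi)$. With (1), this gives
$$\|\hat\Sigma_D-\Sigma^*\|\le Y_D+10\delta.\tag{10}$$

Take $\gamma\ge eC_0+10$, and call a grid point $D$ *good* if $\|\hat\Sigma_D-\Sigma^*\|\le\gamma\sqrt{D/n}$. The point $D_{\max}$ is always good. Let $D^*$ be the first grid point that is at least $\max\{\kappa(B),n\delta^2\}$, or $D_{\max}$ if there is none. By (9) and (10), each $D\ge D^*$ fails to be good with probability at most $e^{-D}$.

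Let $D^\circ\ge D^*$ be the first grid point from which on all grid points are good. Then $\hat D\le D^\circ$, and so $\|\hat\Sigma-\Sigma^*\|\le3\gamma\sqrt{D^\circ/n}$. Summing over the grid,
$$\mathbb E\sqrt{D^\circ}\le\sqrt{D^*}+\sum_{D\ge D^*}\sqrt{2D}\,e^{-D}\lesssim\sqrt{D^*}\lesssim\sqrt{\kappa(B)}+\delta\sqrt n.$$

Finally, either $D_{\max}<2n$, or the grid has one point and $\hat\Sigma=0$. In both cases the error is also $O(1)$. ∎

## Appendix C. Proof of Theorem 2 (minimax rate)

The upper bound follows from Theorem 1 and the monotonicity of $\kappa$.

For the lower bound, let $\mathcal A$ be a family of at least two symmetric matrices with $\|A\|\le1$, $\|A\|_F^2\le2$, and pairwise operator-norm distances at least $c$. For $\varepsilon\le1/2$, put $\Sigma_A=(I_p+\varepsilon A)/2$. Since $z-\log(1+z)\le z^2$ for $|z|\le1/2$,
$$\mathrm{KL}\big(N(0,\Sigma_A)^{\otimes n}\,\|\,N(0,I_p/2)^{\otimes n}\big)\le n\varepsilon^2.$$
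Take $\varepsilon^2$ to be a small constant times $\min\{1,\log|\mathcal A|/n\}$. Fano's inequality gives risk $\gtrsim\varepsilon$ over this family; when $|\mathcal A|$ is bounded, Le Cam's two-point bound does the same.

We use the sparse Varshamov–Gilbert bound. For $1\le r\le m$, it provides a set $\mathcal W$ of $r$-sparse unit vectors in $\mathbb R^m$ with pairwise distances at least $c$ and $\log|\mathcal W|\gtrsim r\log(em/r)$. Consider three families, each with all $\Sigma_A\in\Theta(s,t)$.

1. Take $A=e_je_j^T$ for $j\in[p]$. Then $\log|\mathcal A|=\log p$.
2. Fix $j,b$ with $|g_{jb}|=s$, and take $A=e_jw^T+we_j^T$ with $w$ in a packing of unit vectors supported on $g_{jb}$. Only $j$ needs a nonzero bandwidth. Here $\log|\mathcal A|\gtrsim s$.
3. Fix $k$ attaining $R(s)$, and take $A=e_kw^T+we_k^T$ with $w$ in a packing of $t$-sparse unit vectors supported on $\{j:k\in N_j(s)\}$. Use $B_j=d_G(j,k)$ on the support of $w$ and $B_j=0$ elsewhere. Here $\log|\mathcal A|\gtrsim t\log(eR(s)/t)$.

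In the last two families, the distance between two matrices equals $\|w-w'\|$. The largest of the three lower bounds has the claimed order. ∎

## Appendix D. Proof of Theorem 4 (polynomial-time error)

Clipping gives a nearest point of $\{0\preceq\Sigma\preceq I_p\}$ in operator norm. It therefore at most doubles the error, and leaves the error at most one. So we may assume $n\ge C(s+\ell)$. Let $\Sigma^*$ be $B$-banded with $s(B)\le s$ and $t(B)\le t$.

Fix $j$ and $J$, and put $\psi=(\Sigma^*_{jk})_{k\in J}$. If $\Sigma^*_{jj}=0$, then $\psi=0$ and $Q_{jJ}=0$. Otherwise, condition on all observations of variable $j$. Gaussian regression gives
$$(S'_{jk})_{k\in J}=\alpha'\psi+\xi',\qquad(S''_{jk})_{k\in J}=\alpha''\psi+\xi'',$$
where $\alpha'=S'_{jj}/\Sigma^*_{jj}$ and $\alpha''=S''_{jj}/\Sigma^*_{jj}$. The vectors $\xi',\xi''$ are independent and centered Gaussian, with covariances at most $\alpha'I/\lfloor n/2\rfloor$ and $\alpha''I/\lfloor n/2\rfloor$.

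With probability at least $1-Ce^{-4\ell}$, we have $\alpha',\alpha''\in[1/2,2]$ and
$$|\langle\psi,\xi'\rangle|+|\langle\psi,\xi''\rangle|\lesssim\|\psi\|\sqrt{\ell/n},\qquad|\langle\xi',\xi''\rangle|\lesssim\|\xi'\|\sqrt{\ell/n}\lesssim\frac{\sqrt{s\ell}+\ell}n.$$
For large $\gamma$, these imply
$$\big|Q_{jJ}-\alpha'\alpha''\|\psi\|^2\big|\le\|\psi\|^2/8+\tau.$$
A union bound makes this hold for all $(j,J)$ outside an event of probability $O(n^{-2})$, whose contribution to the risk is negligible. Off that event, $\psi=0$ implies $Q_{jJ}\le\tau$, and $Q_{jJ}\le\tau$ implies $\|\psi\|^2\le16\tau$.

The first implication shows that a segment with $Q_{jJ}>\tau$ meets $g_{jB_j}$. Its first element then lies in $g_{jB_j}$, so $\hat T\subseteq T_B$.

The second implication applies to the discarded part of each list. Thus each row of $F=\Sigma^*_{T_B\setminus\hat T}$ has squared norm at most $16\tau$. Each column of $F$ has at most $t$ nonzero entries, so for a unit vector $v$,
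$$\|Fv\|^2\le16\tau\sum_j\sum_{k:F_{jk}\ne0}v_k^2\le16t\tau.$$

By (1), the error before clipping is at most
$$\|(S-\Sigma^*)_M\|+2\max_{T}\|(S-\Sigma^*)_T\|+8\sqrt{t\tau},$$
where $T$ ranges over unions of initial segments of the lists $L_j\cap g_{jB_j}$. Theorem 3 applies to these lists with $R=t$, and to $M$ as before. By Lemma 1, the first two terms have expectation $\lesssim\sqrt{(s+t+\log p)/n}$. ∎

## Appendix E. Proof of Theorem 5 (computational lower bound)

Let $i=\lceil\log_2m\rceil$. Form $G_m$ by attaching $m$ pendant nodes to the root of a complete binary tree of height $2i$. The radius-$(2i+1)$ neighborhood of a leaf of the binary tree contains all the pendant nodes. By (2), it has at most $3\cdot2^{i+1/2}+m\le s$ elements. Since $p\asymp m^2$, Theorem 1 gives the stated minimax upper bound.

Identify the rows of an $m^2\times m$ matrix with $m^2$ of the leaves, and its columns with the pendant nodes. Suppose a polynomial-time estimator $\bar\Sigma$ has risk $O(s^{3/4-\epsilon}/\sqrt n)$, where we may take $\epsilon<1$. We use it to solve the problem in Assumption 2 with $\eta=\epsilon/2$.

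**From bits to Gaussian noise.** We use the Gaussian rejection kernel of Brennan et al. (2018), which builds on Ma & Wu (2015b). For $\mu=c/\sqrt{\log m}$, this randomized polynomial-time map sends a fair bit to $N(0,1)$ and the bit $1$ to $N(\mu,1)$, each within total variation $O(m^{-6})$.

Applied entrywise, it produces $Y=\Psi+Z$ up to total variation $o(1)$. Under the null, $\Psi=0$. Under the alternative, $\Psi$ equals $\mu$ on the planted block and zero elsewhere. In that case it has rank one, has at most $m$ nonzero rows, and satisfies
$$\|\Psi\|=\nu:=\mu\sqrt{\lfloor m^{1-\eta}\rfloor\lfloor m^{1/2-\eta}\rfloor}\asymp\frac{m^{3/4-\eta}}{\sqrt{\log m}}.$$
We condition on the location of the block.

**From Gaussian noise to a sample.** Draw independent standard Gaussian matrices $V\in\mathbb R^{n\times m}$ and $W\in\mathbb R^{n\times m^2}$, and put $\alpha=1/(3\sqrt n)$. With probability tending to one, $\alpha\|V\|\le1$. On this event, set
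$$U=\alpha VY^T+(I_n-\alpha^2VV^T)^{1/2}W,$$
and otherwise set $U=0$. Given such a $V$, the matrix $U-\alpha V\Psi^T$ is standard Gaussian. Up to total variation $o(1)$, the rows of $(U,V)$ are therefore independent centered Gaussian vectors with covariance
$$\Sigma_\Psi+\begin{pmatrix}\alpha^2\Psi\Psi^T&0\\0&0\end{pmatrix},\qquad\text{where }\Sigma_\Psi=\begin{pmatrix}I&\alpha\Psi\\\alpha\Psi^T&I\end{pmatrix}.$$

Since $\alpha\nu\to0$, the spectrum of $\Sigma_\Psi$ eventually lies in $[1/2,3/2]$. The Kullback–Leibler divergence of this sample from $N(0,\Sigma_\Psi)^{\otimes n}$ is then $O(n\alpha^4\nu^4)=O(m^{-4\eta})$.

Fill the remaining nodes with independent standard Gaussian variables, and divide all data by $\sqrt2$. The result is within total variation $o(1)$ of a Gaussian sample whose covariance $\Sigma^*$ lies in $\Theta(s,s)$: the planted rows have bandwidth $2i+1$, and all other nodes have bandwidth zero.

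**The test.** The quantity $\|\Sigma^*-I_p/2\|$ is $0$ under the null and $\alpha\nu/2$ under the alternative. The risk of $\bar\Sigma$ is $o(\alpha\nu)$. By Markov's inequality, rejecting when $\|\bar\Sigma-I_p/2\|>\alpha\nu/4$ has total error tending to zero. This contradicts Assumption 2. ∎

## Appendix F. Proof of Proposition 1 (error of GGB-local)

Let $A$ be an interval of $m=\lfloor s/2\rfloor+1$ nodes, and let $A^\circ$ be the set of off-diagonal pairs in $A\times A$. Let $\Sigma^*$ equal $1/2$ on the diagonal, $1/(4m)$ on $A^\circ$, and zero elsewhere. Taking $B_j=(m-1)1\{j\in A\}$ shows that $\Sigma^*\in\Theta(s,s)$.

Put $F=S-\Sigma^*$. By the Markov and Chebyshev inequalities, with probability at least $1/2$,
$$\max_{jk\in A^\circ}|F_{jk}|\le\frac1{8m},\quad|\mathbf 1_A^TF\mathbf 1_A|\le\frac{C_1m}{\sqrt n},\quad\|S_{A\times A^c}\|_F^2\le\frac{C_1mp}n,\quad\|F\|_F\ge\frac{c_1p}{\sqrt n}.$$
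For the last bound, use the variables $S_{jk}^2$ with $j<k$ in $A^c$. They have mean $1/(4n)$ and variance $O(n^{-2})$, and two of them are independent unless they share an index.

The dual of the latent group norm is the maximum over groups of the group's Frobenius norm divided by its weight (Obozinski et al. 2011). After rescaling $\lambda$ by $\sqrt2$, the Moreau decomposition shows that $P=S-\tilde\Sigma_\lambda$ is the Frobenius projection of $S$ onto
$$\mathcal Q=\Big\{P=P^T:\ \operatorname{diag}(P)=0,\ \sum_{k\in g_{jb}}P_{jk}^2\le\lambda^2|g_{jb}|\text{ for all }j,b\Big\}.$$
Thus $\|P\|_F\le\lambda p$. Membership in $\mathcal Q$ survives symmetric shrinking of entries, so each $P_{jk}$ lies between $0$ and $S_{jk}$.

If $\lambda\le c_1/(2\sqrt n)$, then
$$\|\tilde\Sigma_\lambda-\Sigma^*\|\ge\|F-P\|_F/\sqrt p\gtrsim\sqrt{p/n}\ge s/\sqrt n.$$

Otherwise, let $P'$ equal $\lambda$ on $A^\circ$, zero on $A\times A^c$ and its transpose, and $P$ elsewhere. Then $P'\in\mathcal Q$, so $\langle S-P,P'-P\rangle\le0$. Write $\rho=\sum_{A^\circ}P_{jk}$. On $A^\circ$ we have $0\le S_{jk}-P_{jk}\le1/(2m)$, and everywhere $(S_{jk}-P_{jk})P_{jk}\le S_{jk}^2/4$. Hence
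$$\lambda\Big(\sum_{A^\circ}S_{jk}-\rho\Big)\le\frac\rho{2m}+\frac{C_1mp}n.$$

Since $\sum_{A^\circ}S_{jk}\ge m/16$, either $\rho\ge m/32$ or $\rho\ge2m^2(\lambda/32-C_1p/n)$. As $n\ge Cp^2$, both cases give $\rho\gtrsim m^2/\sqrt n$. For large $s$, it follows that
$$\|\tilde\Sigma_\lambda-\Sigma^*\|\ge\frac{\rho-|\mathbf 1_A^TF\mathbf 1_A|}m\gtrsim\frac s{\sqrt n}.\qquad∎$$
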